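\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Mh}{\widehat{M}}

\begin{document}

\title{Optimal transfers among point masses:\\ generic absence of collisions and the critical exponent $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal spacecraft trajectories may fail to exist when the attracting bodies are point masses, because minimizing sequences can run into a collision. In this paper we study this problem in $\R^d$, $d\geq2$, for finitely many Newtonian masses with prescribed smooth motions that never meet. For the cost $\int|u|^p\,dt$, $1<p<\infty$, and any fixed transfer time, we prove that a collision-free optimal transfer exists for almost every pair of boundary states if and only if $p\geq2$. For $p\geq2$ the exceptional pairs lie in a closed set of codimension at least $d-1$, while for $p<2$ they contain an open set. The same bound on the codimension holds for the minimum time problem with bounded thrust and reachable targets. No compactness or smallness assumption is made. For $p=2$ we apply these results to a Lobatto variational integrator. Outside the exceptional set, its minimizers subconverge to optimal transfers if small balls around the bodies are excluded. Without this exclusion the discrete infimum need not converge to the true one, even for the Kepler problem.
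\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we study the existence of solutions to the basic optimal control problems of space mechanics when the attracting bodies are point masses. The spacecraft moves in $\R^d$, $d\geq 2$, according to
\begin{equation}\label{eq:system}
\ddot q=F(t,q)+u,\qquad F=\nabla_qU,\qquad U(t,q)=\sum_i\frac{\mu_i}{|q-c_i(t)|},
\end{equation}
where $u$ is the thrust and the finitely many bodies $c_i(t)$ follow given smooth motions without meeting each other. One prescribes position and velocity at both ends, and minimizes either
\[
J_p=\frac1p\int_0^T|u|^p\,dt
\]
or the time of flight under a bound on $|u|$. The difficulty is that a minimizing sequence can pass closer and closer to a body at bounded cost.

The question is suggested by the work of Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro \cite{FMS}. They introduced a parallel iteration for discrete Euler--Lagrange equations and applied it to $J_2$ in a Sun--Earth--Moon model, regarded as a second-order Lagrangian system. They observed that the computed trajectories can cross the lunar surface, and proposed a penalty as a remedy. One would like to know whether optimal trajectories are themselves drawn into the singularity, whether the discretization can be responsible, and whether there is a minimizer to be approximated at all.

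Controllability of the Kepler and restricted three-body problems is studied in \cite{CN,CD,CC}, and the cost $J_2$ is widely used in computations, see for instance \cite{CHT}. Existence of optimal controls is usually obtained under compactness assumptions that keep the competing trajectories away from the singularities (see \cite{CN,CD} and \cite[Section 2.1]{OCCF}). We do not know of an earlier general existence theorem without such an assumption. In the uncontrolled problem there are two classical results of the kind we seek: collisions are improbable for the initial value problem \cite{Saari}, and minimizers of the mechanical action with fixed ends have no interior collisions \cite{Marchal,FT}. Neither applies here. In particular, a free motion that bounces off a body has $J_p=0$, so no local deformation can improve it.

Our strategy is the following. Near a body we replace the relative velocity $v$ by $y=v/|v|^2$, as in the regularizations of Levi-Civita and Moser \cite{LC,Moser}, and use the time $ds=|v|^2dt$. Regularized variables have long been used in numerical trajectory optimization \cite{TSL}, and collisions of the forced Kepler problem are treated in \cite{Sperling,BOZ}. What matters here is the effect on the cost. In terms of a rescaled control $\nu$ with $|\nu|=|y||u|$, the equations are regular at the collision $y=0$ and
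\begin{equation}\label{eq:cost}
J_p=\frac1p\int|\nu|^p\,|y|^{2-p}\,ds .
\end{equation}
For $p<2$ the weight rewards close approaches. This is a form of the Oberth effect, the efficiency of thrust applied at high speed. For $p\geq2$ there is no such reward, and we show that the momenta of a minimizer pass continuously through a collision. A colliding minimizer is then determined by $3d+1$ parameters, whereas the boundary data have $4d$.

The first main result is Theorem~\ref{thm:main}. For $2\leq p<\infty$ and every $T>0$, outside a closed set of boundary data of Hausdorff dimension at most $3d+1$, an optimal transfer exists and all nearly optimal transfers stay uniformly away from the bodies. Theorem~\ref{thm:time} gives existence of time-optimal transfers to reachable targets, with the same bound on the dimension of the exceptional set.

The second main result is Theorem~\ref{thm:below}, which shows that the exponent used in \cite{FMS} is exactly critical. For $1<p<2$, every system \eqref{eq:system} and every $T>0$, there is a nonempty open set of boundary data for which no optimal transfer exists.

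In Section~\ref{sec:discrete} we return to variational integration, for $p=2$ and the two-stage Lobatto discretization. Theorem~\ref{thm:discrete} shows that, for non-exceptional data, excluding small balls around the bodies gives a convergent approximation in which the constraint is eventually inactive. Proposition~\ref{prop:ghost} shows that the constraint nevertheless cannot be dropped. Two technical lemmas are proved in the Appendix.

\section{Optimal transfer problems}\label{sec:problems}

Throughout, $d\geq2$, there is at least one body, $\mu_i>0$, and the curves $c_i\colon\R\to\R^d$ are smooth with $c_i(t)\neq c_j(t)$ for $i\neq j$. Since $|u|$ is unchanged in a rotating frame, this covers the Kepler problem, the circular and elliptic restricted three-body problems and Sun--Earth--Moon models with circular motions. Let
\[
M=\{(t,q,\dot q): q\neq c_i(t)\text{ for all }i\},
\]
and let $M_t$ be its slice at time $t$.

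\begin{definition}
Let $1<p<\infty$. A \textbf{transfer} from $a\in M_0$ to $b\in M_T$ is a solution $z(t)=(t,q(t),\dot q(t))\in M$ of \eqref{eq:system} with $u\in L^p(0,T)$, $z(0)=a$ and $z(T)=b$. We denote by $V_p(a,b)$ the infimum of $J_p$ over all transfers. A transfer is \textbf{optimal} if it attains this value.
\end{definition}

Thus transfers are collision-free by definition. They exist for all $a,b$ because $d\geq2$. If an endpoint of a collision-free arc is moved slightly in $M$, an affine change of time and the addition of a cubic polynomial give an arc with the new endpoint and nearly the same cost. We call this \emph{reconnection}. In particular, $V_p$ is upper semicontinuous.

In the \textbf{minimum time problem} we require $|u|\leq1$, which covers any thrust bound after a change of the unit of length. The target may move. We fix an open set $B\subset\R^{2d}$ and a diffeomorphism $\Theta$ of $\R\times B$ onto an open subset of $M$ with $\Theta(t,b)\in M_t$. For instance, $b$ may be a state in a rotating frame. Given $(a,b)\in M_0\times B$, one minimizes $T\geq0$ among transfers from $a$ to $\Theta(T,b)$.

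\begin{notation}
We put $k=p/(p-1)$, and $k=1$ in the minimum time problem. We write $A\lesssim B$ if $A\leq CB$ with $C$ uniform over the family under consideration, and $A\asymp B$ if also $B\lesssim A$. A motion with $u=0$ is called \emph{free}.
\end{notation}

The Euler--Lagrange equations of $J_p$ are \eqref{eq:system} together with
\begin{equation}\label{eq:EL}
u=|\xi|^{k-2}\xi,\qquad \ddot\xi=D_qF(t,q)\,\xi ,
\end{equation}
where $\xi$ is Lawden's primer vector \cite{Lawden}. The momenta form the covector
\begin{equation}\label{eq:P}
P=\xi\cdot d\dot q-\dot\xi\cdot dq-\Big(\xi\cdot F-\dot\xi\cdot\dot q+\tfrac1k|\xi|^k\Big)dt .
\end{equation}
If the endpoints of a solution are varied in $M$, the first variation of its cost is the difference between the final and initial values of $\langle P,\delta z\rangle$.

\section{Regularization of collisions}

\subsection{The regularized control system}

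Fix a body, drop its index, and put $x=q-c(t)$, $v=\dot x$, $r=|x|$. Then
\[
\ddot x=-\mu x/r^3+w,\qquad w=u+f(t,x),
\]
where $f$ is smooth near $x=0$. For $v\neq0$ define
\[
E=\frac{|v|^2}2-\frac\mu r,\quad y=\frac v{|v|^2},\quad S=|y|^2\,\mathrm{Id}-2yy^\top,\quad \kappa=r|v|^2,\quad \kappa e=|v|^2x-2(x\cdot v)v .
\]
Then $e$ is a unit vector, and $(t,E,e,y)$ are coordinates, because
\[
\kappa=\frac{2\mu}{1-2E|y|^2},\qquad x=\kappa Se,\qquad r=\kappa|y|^2 .
\]
Differentiation gives $\dot y=S\dot v$ and $\frac{d}{dt}(\kappa e)=-2Ev+2[(v\cdot w)x-(x\cdot w)v-(x\cdot v)w]$. With $dt=|y|^2ds$, and primes denoting $d/ds$, we obtain
\begin{equation}\label{eq:reg}
\begin{aligned}
t'&=|y|^2, & e'&=-\frac{2E}\kappa\big(y-(e\cdot y)e\big)+2(e\cdot y)Sw-2(e\cdot Sw)y,\\
E'&=y\cdot w,\qquad & y'&=-\frac{\mu}{\kappa^2}\,e+|y|^2Sw .
\end{aligned}
\end{equation}
These equations are smooth at $y=0$, where $y'=-\gamma e$ with $\gamma=1/(4\mu)$.

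We add to $M$ the set $\{y=0\}\cong\R\times\R\times S^{d-1}$ for each body. This gives a manifold $\Mh=M\cup\Sigma$ of dimension $2d+1$, in which the collision set $\Sigma$ has dimension $d+1$. Choose a smooth function $g$ on $\Mh$ that is positive on $M$ and equal to $|y|^2$ near $\Sigma$. With $dt=g\,ds$, equation \eqref{eq:system} becomes a smooth control system
\begin{equation}\label{eq:affine}
z'=X_0(z)+X(z)u,\qquad z\in\Mh .
\end{equation}
For a covector $P$ put $\varphi=X^\top P\in\R^d$. On $M$, the vector $\xi=\varphi/g$ is the coefficient of $d\dot q$ in $P$. The maximum over $u$ of $\langle P,X_0+Xu\rangle-g|u|^p/p$ is
\begin{equation}\label{eq:H}
\Ham(z,P)=\langle P,X_0\rangle+\tfrac1k\,g^{1-k}|\varphi|^k .
\end{equation}
Equations \eqref{eq:system}, \eqref{eq:EL} and \eqref{eq:P} say exactly that $(z,P)$ solves Hamilton's equations for $\Ham$ in the time $s$, with $\Ham=0$.

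We write $O_m$ for a smooth quantity that vanishes to order at least $m$ on $\Sigma$. The following lemma is proved in the Appendix. In it, $\beta$ plays the role of an impact parameter.

\begin{lemma}\label{lem:box}
Near each point of $\Sigma$ there are coordinates $(I,\sigma)$, where $I=(I_1,I_2,I_3,I_4)\in\R\times\R^{d-1}\times\R^{d-1}\times\R$, in which $X_0=\partial_\sigma$. Writing $\beta=I_3$, $n=(\beta,\sigma)$ and $P=\sum_{j\leq4}P_j\cdot dI_j+P_5\,d\sigma$, we have $\Sigma=\{n=0\}$ and:
\begin{enumerate}
\item $I_1=E+O_2$ and $g=|\beta|^2+\gamma^2\sigma^2+O_4$;
\item $\varphi=\sum_{j\le5}\varphi_j(z)P_j$ with $\varphi_1=y+O_3$ and $\varphi_j=O_{m_j}$, where $(m_1,\dots,m_5)=(1,3,4,6,4)$;
\item if $j\leq4$ and $P_j\neq0$ is constant, then $\varphi_jP_j$ vanishes to order exactly $m_j$ at $\sigma=0$ along each orbit of $X_0$ with $\beta=0$.
\end{enumerate}
\end{lemma}

We call such a chart a \emph{flow box}. It can be extended by the flow of $X_0$ along any compact free arc with a single collision.

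\subsection{Generalized transfers}

The next notion is analogous to the generalized solutions of \cite{BOZ}.

\begin{definition}
A \textbf{generalized trajectory} is a continuous curve $z\colon[0,T]\to\Mh$, parametrized by the coordinate $t$, that meets $\Sigma$ finitely many times and elsewhere solves \eqref{eq:system} with $u\in L^p(0,T)$. It is a \textbf{generalized transfer} if its endpoints lie in $M$.
\end{definition}

\begin{proposition}\label{prop:compact}
Let $3/2<p\leq\infty$. Consider a sequence of generalized trajectories whose durations converge, whose initial points converge in $M_0$, and whose controls are bounded in $L^p$. Then $g^{-1/2}$ is bounded along them in $L^\alpha(dt)$ for every $\alpha<3$. A subsequence converges uniformly to a generalized trajectory, whose control is the weak (weak-$*$ if $p=\infty$) limit of the controls.
\end{proposition}

\begin{proof}
Fix any $\theta\in(0,1/2)$ with $2+2\theta>k$. Let $W(t,q)$ be smooth, compactly supported in $q$, and equal to $\dot c_i(t)$ near the $i$-th body. Put $v=\dot q-W$ and $\En=|v|^2/2-U$. Near a body $\En-E$ is a smooth function of $(t,q)$, so $\En$ is continuous on $\Mh$. We have
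\[
\dot\En=v\cdot(u-W_t-D_qW\dot q)-(U_t+F\cdot W).
\]
The last bracket is bounded, and $U$ is bounded on the support of $D_qW$. Hence
\begin{equation}\label{eq:Edot}
|\dot\En|\lesssim1+|\En|+(1+|u|)|v| .
\end{equation}
Let $Y$ be the sum over the bodies of $\chi(r)r^{-\theta}x\cdot v$, where $\chi$ is a cutoff with small support, equal to $1$ near $0$. Then $|Y|\lesssim(1+|\En|)^{1/2}$, and $Y$ tends to $0$ at collisions. Near a body,
\[
\dot Y=r^{-\theta}\Big(|v|^2-\theta\dot r^2-\frac\mu r+x\cdot w\Big)\geq(1-2\theta)\mu r^{-1-\theta}-2|E|r^{-\theta}-C(1+|u|).
\]
By Young's inequality, $C^{-1}U^{1+\theta}\leq\dot Y+C(1+|\En|)^{1+\theta}+C|u|$, and this also holds away from the bodies. Put $K(t)=1+\max_{[0,t]}|\En|$. Integrating and using $|v|^2=2\En+2U$, we get
\[
\|v\|_{L^{2+2\theta}(0,t)}\lesssim K(t)^{1/2}.
\]
Now \eqref{eq:Edot} and H\"older's inequality give $K(t)\lesssim1+\int_0^tK+K(t)^{1/2}$. By Gronwall's lemma $K$ is bounded. So $\En$ and $q$ are bounded, and the trajectories lie in a compact subset of $\Mh$. There $g^{-1/2}\asymp1+|v|$, which proves the first claim.

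By \eqref{eq:reg}, $|\dot z|\lesssim g^{-1}+g^{-1/2}|u|$, and this is bounded in $L^{\alpha}$ for some $\alpha>1$. So a subsequence converges uniformly, with weakly convergent controls. The limit solves \eqref{eq:system} off its set of collision times, which is closed, and null by Fatou's lemma.

Let $(t_1,t_1+\tau)$ be a collision-free interval with collisions at both ends. If $\tau$ is small, both occur at the same body, and $r\lesssim\tau^{1/2}$ in between because $v\in L^2$. Since $x\cdot v$ vanishes at both ends,
\[
0=\int_{t_1}^{t_1+\tau}\Big(\frac\mu r+2E+x\cdot w\Big)dt\geq C^{-1}\tau^{1/2}-o(\tau^{1/2}).
\]
Thus $\tau$ is bounded below, and there are finitely many collisions.
\end{proof}

To deform trajectories near $\Sigma$ we use a feedback. Let $\nu=(\nu_0,\nu_1)$ be an integrable function of $s$ with values in $\R\times\R^d$. With $\hat y=y/|y|$, put
\begin{equation}\label{eq:feedback}
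u(s,z)=\frac{\nu_0\hat y+\nu_1-(\nu_1\cdot\hat y)\hat y}{|y|},\qquad\text{so that}\quad |y||u|\leq|\nu| .
\end{equation}
Then $y\cdot u=\nu_0$, while the control terms of $e'$ and $y'$ in \eqref{eq:reg} are homogeneous in $y$ of degrees $2$ and $3$. The resulting \emph{closed-loop system} is therefore $C^1$ in $z$, with $C^1$ norm $O(1+|\nu(s)|)$. The cost of its solutions is at most the right-hand side of \eqref{eq:cost}. If $y(0)=0$, then \eqref{eq:reg} gives successively $y=O(|s|)$, $e=e(0)+O(s^2)$ and
\begin{equation}\label{eq:passage}
y(s)=-\gamma s\,e(0)+O(|s|^3),
\end{equation}
locally uniformly when $\|\nu\|_{L^1}$ is bounded. In particular, collisions are isolated.

If $p>3/2$, every generalized trajectory is, near a collision, a closed-loop solution with $\nu_0=y\cdot u$ and $\nu_1=|y|u-\nu_0\hat y$. Indeed, $\int|v|^2dt$ and $\int|\nu|\,ds=\int|v||u|\,dt$ are finite by Proposition~\ref{prop:compact}. In particular, free generalized trajectories are orbits of $X_0$.

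\begin{proposition}\label{prop:relax}
Let $3/2<p<\infty$. Then $V_p(a,b)$ is the minimum of $J_p$ over generalized transfers from $a$ to $b$, and $V_p$ is continuous.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:compact} the minimum exists and is lower semicontinuous in $(a,b)$. It remains to remove a collision, say at $s=0$, at an arbitrarily small cost. On a short interval $|s|\leq\delta$, replace $\nu$ by $0$ for $|s|<\eta$ and solve the closed-loop system with the same $z(0)$. As $\eta\to0$ the solution converges uniformly to the original one. By \eqref{eq:passage} we have $|y|\asymp|s|$ uniformly, so the bound \eqref{eq:cost} for its cost converges to the original cost by dominated convergence.

Now fix $\eta$ and move $z(0)$ slightly so that $\beta\neq0$. For $|s|<\eta$ the motion is free, so $\beta$ is constant and there is no collision. For $\eta\leq|s|\leq\delta$ the solution and its cost depend continuously on $z(0)$. We finish by reconnection.
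\end{proof}

\section{Absence of collisions}

In this section $1\leq k\leq2$. That is, we treat $J_p$ with $2\leq p<\infty$ and the minimum time problem.

\subsection{The momenta at a collision}

\begin{definition}
An \textbf{extremal} is a generalized transfer together with a continuous lift $(z,P)$ to $T^*\Mh$ that satisfies \eqref{eq:EL} and \eqref{eq:P} between collisions. For $k=1$ we also require that $P$ does not vanish.
\end{definition}

\begin{proposition}\label{prop:PMP}
Every generalized transfer that minimizes $J_p$, $2\leq p<\infty$, or minimizes the time among generalized transfers, lifts to an extremal.
\end{proposition}

\begin{proof}
In the minimum time problem, the trajectory minimizes the final value of $t$ among solutions of the smooth system \eqref{eq:affine}, $|u|\leq1$, that join $a$ to the curve $\Theta(\cdot,b)$, with free final $s$. The maximum principle \cite{AS} gives an absolutely continuous solution $P$ of the adjoint equation such that $u$ maximizes $\langle P,X_0+Xu\rangle$ and the maximum is $0$. It is nonzero, because $dt$ does not vanish on the target curve. This is the required lift.

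Let $p<\infty$. Between collisions \eqref{eq:EL} holds, and we define $P$ by \eqref{eq:P}. Consider a collision at $s=0$. We claim that for $|s|\leq\delta$ there are a feedback $u(s,z)$ and a function $\Lambda(s,z)\geq g|u(s,z)|^p/p$ such that:
\begin{itemize}
\item along the minimizer, the feedback equals its control and the inequality is an equality;
\item $G=X_0+Xu(s,z)$ and $\Lambda$ are $C^1$ in $z$, with $C^1$ norms integrable in $s$.
\end{itemize}
For $p=2$, take \eqref{eq:feedback} and $\Lambda=|\nu|^2/2$.

For $p>2$ we first estimate $\xi$. Let $\tau$ be the distance in $t$ to the collision. By \eqref{eq:passage}, $\tau\sim\gamma^2|s|^3/3$ and $r\sim\gamma s^2/2$, so $|D_qF|\sim2\mu/r^3\sim\frac49\tau^{-2}$. Given $\alpha>1/3$, we thus have $|\ddot\xi|\leq\alpha(\alpha+1)\tau^{-2}|\xi|$ for small $\tau$. Integrating twice towards the collision and comparing with a large multiple of $\tau^{-\alpha}$, we get $|\xi|\lesssim|s|^{-3\alpha}$. Since $k<2$, we can choose $\alpha$ with $3\alpha k<2$. Then $|u|=|\xi|^{k-1}$ and $|s||u|^p=|s||\xi|^k$ are integrable in $s$. Now take
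\[
u(s,z)=\chi(|y|/|s|)\,u(s),\qquad\Lambda=|y|^2|u(s,z)|^p/p,
\]
where $\chi\geq0$ is smooth, compactly supported and equal to $1$ on $[0,2\gamma]$. Since $X=O(|y|)$, we have $|D_zG|\lesssim1+|u(s)|$ and $|D_z\Lambda|\lesssim|s||u(s)|^p$. The claim follows.

For $s\neq0$ we have $\langle P,G\rangle-\Lambda\leq\Ham$, with equality at $(z(s),P(s))$. The derivatives in $z$ of both sides therefore agree there, and
\[
P'=-P\,D_zG+D_z\Lambda .
\]
This linear equation has integrable coefficients, so the limits $P(0^\pm)$ exist. Vary $z(0)$ in an arbitrary direction, solve $z'=G$ on $[-\delta,\delta]$, and reconnect at both ends. This gives generalized transfers. Their variation $\delta z$ solves the linearized equation, so $\langle P,\delta z\rangle'=D_z\Lambda\,\delta z$ for $s\neq0$. Their cost has an upper bound, exact for the minimizer, whose first variation is
\[
\langle P,\delta z\rangle(-\delta)+\int_{-\delta}^\delta D_z\Lambda\,\delta z\,ds-\langle P,\delta z\rangle(\delta)=\langle P(0^-)-P(0^+),\delta z(0)\rangle .
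\]
This must vanish for every $\delta z(0)$, so $P$ is continuous.
\end{proof}

\subsection{Dependence on the collision data}

Here we assume $1\leq k<2$, so that $\Ham$ is not smooth. In a flow box Hamilton's equations read
\begin{equation}\label{eq:Hbox}
z'=\partial_\sigma+Xu,\qquad P'=-u\cdot\partial_z\varphi+\Big(1-\frac1k\Big)(u\cdot\varphi)\frac{dg}g,\qquad u=g^{1-k}|\varphi|^{k-2}\varphi .
\end{equation}
Let an extremal collide at $s=0$. As long as $P$ is bounded, $|u|\lesssim|n|^{1-k}$ and $|Xu|\lesssim|n|^{2-k}$. Hence
\begin{equation}\label{eq:apriori}
z(s)=z(0)+s\,\partial_\sigma+O(|s|^{3-k}),\qquad |u|\lesssim|s|^{1-k},\qquad|P'|\lesssim|s|^{1-k}|P| .
\end{equation}
Since $|s|^{1-k}$ is integrable, these bounds hold on an interval $|s|\leq\delta$, locally uniformly in the \emph{collision datum} $\zeta=(z(0),P(0))$. Together with \eqref{eq:EL}, they show that $P$ vanishes either identically or nowhere.

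Letting $s\to0$ in $\Ham=0$ gives $P_5(0)=0$. Thus collision data belong to the manifold
\[
\mathcal C=\{(z,P):z\in\Sigma,\ \langle P,X_0\rangle=0\},\qquad\dim\mathcal C=3d+1 .
\]
If $P\neq0$, the \emph{order} of the collision is $m=m_j$, where $j$ is the first index with $P_j(0)\neq0$. For two extremals, we denote by $D(t)$ the distance between their lifts at time $t$. We will use the elementary inequality
\begin{equation}\label{eq:elem}
\big||\xi|^{k-2}\xi-|\tilde\xi|^{k-2}\tilde\xi\big|\lesssim|\xi|^{k-2}|\xi-\tilde\xi| .
\end{equation}

\begin{lemma}\label{lem:collision}
Let an extremal have a collision of order $m$ at time $t_0$, and let $t_-<t_0<t_+$ be close enough to $t_0$. If two extremals have collisions of order $m$ with data $\zeta,\tilde\zeta$ close enough to the given one, then
\[
D(t_-)\asymp|\zeta-\tilde\zeta|\asymp D(t_+).
\]
\end{lemma}

\begin{proof}
All nonzero components $P_j(0)$ have $m_j\geq m$. By \eqref{eq:Hbox} and Lemma~\ref{lem:box},
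\[
|P'|\lesssim|s|^{1-k}\big(|s|^{m-1}+|P(s)-P(0)|\big),
\]
so $|P(s)-P(0)|\lesssim|s|^{m+1-k}$ by Gronwall's lemma. With \eqref{eq:apriori} this gives, for the index $j$ defining the order,
\[
\varphi(s)=\varphi_j\big(z(0)+s\,\partial_\sigma\big)P_j(0)+O(|s|^{m+2-k}).
\]
By Lemma~\ref{lem:box}(3), $|\varphi|\asymp|s|^m$ for $|s|\leq\delta$, uniformly for nearby data of order $m$.

Let $\Delta$ denote the difference between the two extremals at equal values of $s$, and put
\[
A=\sup_{0<|s|\leq\delta}\left(\frac{|\Delta z(s)-\Delta z(0)|}{|s|}+\frac{|\Delta P(s)-\Delta P(0)|}{|s|^{m-1}}\right),\qquad A_1=A+|\zeta-\tilde\zeta| .
\]
The preceding estimates show that $A$ is finite. Both extremals have $n(0)=0$, so $|\Delta n|\leq A_1|s|$. Hence $|\Delta h|\lesssim A_1|s|^\alpha$ for any fixed function $h=O_\alpha$. Both have order $m$, so
\[
\sum_j|s|^{m_j}|P_j|\lesssim|s|^m,\qquad\sum_j|s|^{m_j}|\Delta P_j|\lesssim A_1|s|^m .
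\]
It follows that $|\Delta\varphi|\lesssim A_1|s|^m$ and $|\Delta\partial_z\varphi|\lesssim A_1|s|^{m-1}$. By \eqref{eq:elem} and the lower bound on $|\varphi|$,
\[
|\Delta u|\lesssim A_1|s|^{(m-2)(k-1)}\lesssim A_1|s|^{1-k}.
\]
Then \eqref{eq:Hbox} gives $|\Delta z'|\lesssim A_1|s|^{2-k}$ and $|\Delta P'|\lesssim A_1|s|^{m-k}$. Integrating, we get $A\lesssim\delta^{2-k}A_1$, with a constant independent of $\delta$. For small $\delta$, therefore,
\begin{equation}\label{eq:A}
A\lesssim\delta^{2-k}|\zeta-\tilde\zeta| .
\end{equation}

Let $s_+\in(0,\delta/2)$ correspond to $t_+$ on the given extremal. The parameters $s,\tilde s$ at which the two extremals reach $t_+$ are close to $s_+$, where $t'$ is bounded below. So $|s-\tilde s|\lesssim|\zeta-\tilde\zeta|$, and $D(t_+)\lesssim|\zeta-\tilde\zeta|$. Conversely, $\sigma'\geq1/2$ and $|\Delta\sigma(s)|\leq As$ give $|s-\tilde s|\leq2D(t_+)+2As$. Since $|z'|+|P'|\lesssim s^{1-k}$,
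\[
|\zeta-\tilde\zeta|\leq A+D(t_+)+Cs^{1-k}\big(D(t_+)+As\big),
\]
with $C$ independent of $\delta$ and $s_+$. By \eqref{eq:A}, the terms containing $A$ can be absorbed on the left. The argument for $t_-$ is the same.
\end{proof}

Away from collisions, smoothness fails only at zeros of $\xi$. For minimum time these switchings are studied in detail in \cite{CFOR}. We need only a crude estimate.

\begin{lemma}\label{lem:switch}
Let $\theta<1$, and let an extremal with $P\neq0$ be collision-free on a compact interval. Any two extremals uniformly close to it satisfy $D(t)\lesssim D(t_1)^\theta$ for all $t,t_1$ in that interval.
\end{lemma}

\begin{proof}
By \eqref{eq:EL} the zeros of $\xi$ are simple, hence finite in number. Away from them the equations are Lipschitz. On an interval of small length $\ell$ around a zero, each nearby extremal satisfies $|\xi(t)|\gtrsim|t-t_*|$ for some $t_*$, because one component of $\dot\xi$ is bounded away from $0$. For $t\geq t_1$ in this interval, let
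\[
\omega(t)=D(t_1)+\max_{[t_1,t]}\big(|\Delta q|+|\Delta\xi|+|\Delta\dot\xi|\big),
\]
with differences now taken at equal times. By \eqref{eq:elem}, $|\Delta u|\lesssim\min(1,|\Delta\xi|/|\xi|)$. Integration gives $|\Delta\dot q|\lesssim\omega\log(1/\omega)$, and hence
\[
\omega(t)\leq CD(t_1)+C\int_{t_1}^t\omega\log(1/\omega),
\]
with $C$ independent of $\ell$. Comparison with the corresponding differential equation yields $\omega\leq(CD(t_1))^{\exp(-C\ell)}$. The same holds backwards in time. It suffices to take $\ell$ small.
\end{proof}

\subsection{Existence of optimal transfers}

\begin{theorem}\label{thm:main}
Let $2\leq p<\infty$ and $T>0$. There is a relatively closed set $Z\subset M_0\times M_T$, of Hausdorff dimension at most $3d+1<4d$, with the following property. For $(a,b)\notin Z$ an optimal transfer exists, and there is $\rho>0$ such that every transfer from $a$ to $b$ with $J_p\leq V_p(a,b)+\rho$ stays at distance greater than $\rho$ from all the bodies.
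\end{theorem}

\begin{proof}
Let $Z$ be the set of pairs for which some minimizing generalized transfer has a collision. By Propositions~\ref{prop:compact} and~\ref{prop:relax}, $Z$ is closed, and every minimizing sequence has a subsequence converging uniformly to a minimizing generalized transfer. This gives both assertions for $(a,b)\notin Z$. By Proposition~\ref{prop:PMP}, it remains to bound the dimension of the set of endpoints of colliding extremals.

Let $p=2$. By \eqref{eq:reg}, $\varphi=P_Ey+S\eta$, where $P_E$ is the coefficient of $dE$ and $\eta$ is a smooth function of $(z,P)$. Since $Sy=-|y|^2y$ and $S^2=|y|^4\mathrm{Id}$,
\[
\Ham=\langle P,X_0\rangle+\tfrac12\big(P_E^2-2P_E\,y\cdot\eta+|y|^2|\eta|^2\big)
\]
near $\Sigma$. So $\Ham$ is smooth on all of $T^*\Mh$, and extremals are orbits of its flow. The colliding ones pass through the manifold $\{z\in\Sigma,\ \langle P,X_0\rangle+P_E^2/2=0\}$, of dimension $3d+1$. Their endpoints are smooth functions on an open subset of it, because $t'>0$ on $M$. The bound follows.

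Let $p>2$. Extremals with $P=0$ are orbits of $X_0$, and the colliding ones contribute a set of dimension at most $\dim\Sigma=d+1$. Divide the other colliding extremals into countably many classes according to the finite sequence of the orders of their collisions. Each class is a separable metric space for the uniform distance between lifts plus the distance between collision times.

Fix $\theta<1$ and an extremal. Split $[0,T]$ into short intervals around its collisions and collision-free intervals. Applying Lemmas~\ref{lem:collision} and~\ref{lem:switch} alternately, we find a neighborhood in its class on which the endpoints are a $\theta$-H\"older function of the first collision datum $\zeta\in\mathcal C$. Countably many such neighborhoods cover the class. So the dimension is at most $(3d+1)/\theta$, and we let $\theta\to1$.
\end{proof}

\begin{theorem}\label{thm:time}
In the minimum time problem there is a set $Z\subset M_0\times B$, of Hausdorff dimension at most $3d+1$, with the following property. If $(a,b)\notin Z$ and the target can be reached from $a$ by a transfer with $|u|\leq1$, then a collision-free time-optimal transfer exists.
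\end{theorem}

\begin{proof}
By Proposition~\ref{prop:compact}, the minimum time is attained among generalized transfers. If such a minimizer is collision-free, it is also optimal among transfers. So we let $Z$ be the set of pairs with a colliding minimizer, and repeat the argument for $p>2$ with two changes.

First, the final time varies. We add $|T-\tilde T|$ to the metric and compare lifts after rescaling time to $[0,1]$. The proof of Lemma~\ref{lem:switch} applies up to time $\min(T,\tilde T)$, and the remaining displacement is $O(|T-\tilde T|)$. Thus $a$ and $z(T)$, and hence $b$, are locally $\theta$-H\"older functions of $(\zeta,T)$. Second, for $k=1$ the covector $P$ can be multiplied by a positive constant, so we may take it of unit length at the first collision. Then $(\zeta,T)$ again ranges in a manifold of dimension $3d+1$.
\end{proof}

\begin{remark}
The exceptional set in Theorem~\ref{thm:main} cannot be omitted. The endpoints of a free generalized transfer with a collision (see Lemma~\ref{lem:free}) have $V_p=0$ by Proposition~\ref{prop:relax}, and no transfer attains this value.
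\end{remark}

\section{Exponents below two}

Now let $1<p<2$, so that $k>2$. We first show that a near miss forces a large change in the momentum conjugate to $\beta$.

\begin{lemma}\label{lem:miss}
Fix a compact subset of a flow box and $\sigma_1>0$. Consider collision-free solutions of \eqref{eq:system} and \eqref{eq:EL} in this set that start with $\sigma\leq-\sigma_1$, end with $\sigma\geq\sigma_1$, and have $\lambda:=\|u\|_{L^p}^{p-1}$ small enough. Let $\beta^*\neq0$ and $P_1^*$ be the values of $\beta$ and $P_1$ at a point where $\sigma=0$. Then:
\begin{enumerate}
\item $|P|\lesssim\lambda$ at both ends, and $P_1=P_1^*+O(\lambda^k)$ throughout;
\item the total increment $[P_3]$ of $P_3$ satisfies
\[
[P_3]\cdot\frac{\beta^*}{|\beta^*|}\geq C^{-1}|P_1^*|^k\,|\beta^*|^{2-k}-C\lambda^k ;
\]
\item the total variation of $I$ is $O(\lambda^{1/p})$, and $|\beta^*|\lesssim\min|n|$.
\end{enumerate}
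\end{lemma}

\begin{proof}
Put $s=0$ at the chosen point. Since $g\asymp|n|^2$,
\begin{equation}\label{eq:ints}
\int|n|^2|\xi|^k\,ds\asymp\lambda^k,\qquad\int|n|^2|u|\,ds\lesssim\lambda^{k-1}.
\end{equation}
By Lemma~\ref{lem:box}, $n'=(0,1)+O(|n|^4|u|)$. Hence $|n(s)-(\beta^*,s)|\lesssim\lambda^{k-1}\max_{[0,s]}|n|^2$. For small $\lambda$ this gives
\begin{equation}\label{eq:n}
|n|\asymp|\beta^*|+|s|,\qquad\beta=\beta^*+O(|n|^2).
\end{equation}
So next to each end there is a time interval of fixed length on which $D_qF$ is bounded. As $\|\xi\|_{L^k}=\lambda$, equation \eqref{eq:EL} gives $|P|\lesssim\lambda$ at the ends.

Put $\|P\|=|P_1|+|P_2|+|P_4|+|n|(|P_3|+|P_5|)$ and $R=|\varphi|/\sqrt g=\sqrt g\,|\xi|$. Near $\Sigma$ we have $\varphi=P_1y+\psi$ with $|\psi|\lesssim|n|^3\|P\|$, and $R$ is the length of the vector
\[
(P_1,0)+|y|^{-1}\big(\hat y\cdot\psi,\ \psi-(\hat y\cdot\psi)\hat y\big)\in\R\times\R^d .
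\]
A derivative in $z$ of the second summand loses at most one power of $|n|$. The derivative in $I_1$, which is tangent to $\Sigma$, loses none. Therefore
\begin{equation}\label{eq:R}
R=|P_1|+O(|n|^2\|P\|),\qquad|\partial_zR|\lesssim|n|\,\|P\|,\qquad|\partial_{I_1}R|\lesssim|n|^2\|P\|,
\end{equation}
the last two where $R\neq0$. Away from $\Sigma$ these bounds are trivial. From $\Ham=P_5+\frac1kg^{1-k/2}R^k$ we get $P'=\frac{k-2}{2k}|\xi|^kdg-\sqrt g\,|u|\,\partial_zR$. Using Lemma~\ref{lem:box}(1) and $|n||\xi|\lesssim\|P\|$, this becomes
\begin{equation}\label{eq:oberth}
\begin{aligned}
P'&=\frac{k-2}k\,|\xi|^k\big(\beta\cdot d\beta+\gamma^2\sigma\,d\sigma\big)+O\big(|n|^2|u|\,\|P\|\big),\\
P_1'&=O\big(|n|^3|u|\,\|P\|\big).
\end{aligned}
\end{equation}
Integrate from either end towards $s=0$. By \eqref{eq:n}, $|n|$ is decreasing along the way up to a constant factor. So \eqref{eq:ints} gives $\sup\|P\|\lesssim\lambda+\lambda^k+\lambda^{k-1}\sup\|P\|$, and hence $\|P\|\lesssim\lambda$.

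Now (1) follows from \eqref{eq:oberth} and \eqref{eq:ints}. We also obtain $P_1=P_1^*+O(\lambda|n|)$, and so by \eqref{eq:R}
\begin{equation}\label{eq:xi}
|\xi|=|P_1^*|/\sqrt g+O(\lambda).
\end{equation}
By \eqref{eq:oberth}, \eqref{eq:n} and \eqref{eq:ints},
\[
[P_3]=\frac{k-2}k\,\beta^*\int|\xi|^k\,ds+O(\lambda^k).
\]
Since $\int|n|^{-k}ds\gtrsim|\beta^*|^{1-k}$, this and \eqref{eq:xi} prove (2).

Finally, (1) and (2) give $|P_1^*|^k\lesssim\lambda|\beta^*|^{k-2}\lesssim\lambda|n|^{k-2}$. By \eqref{eq:xi}, $|\xi|\lesssim\lambda^{1/k}|n|^{-2/k}$. Thus $|I'|\lesssim|n||u|\lesssim\lambda^{1/p}|s|^{2/k-1}$, which is integrable. Together with \eqref{eq:n} this proves (3).
\end{proof}

\begin{theorem}\label{thm:below}
Let $1<p<2$ and $T>0$. There is a nonempty open subset of $M_0\times M_T$ on which no optimal transfer exists. For these data, the least distance to the bodies tends to $0$ along every minimizing sequence.
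\end{theorem}

\begin{proof}
The second assertion follows from the first, since a minimizing sequence that stays away from the bodies is bounded in $W^{2,p}$ and has an optimal transfer as a weak limit point. Let $\bar z$ be a free generalized transfer with exactly one collision (Lemma~\ref{lem:free}), and let $\mathcal U$ be a compact neighborhood of it in a flow box.

\medskip
\noindent\emph{Case $3/2<p<2$.} Let $\mathcal D\subset M_0$ be the disc on which $I_1,I_2,I_4$ have the same values as on $\bar z$ and $|\beta|\leq\rho$. Consider generalized trajectories on $[0,T]$ that start in $\mathcal D$ and have $\|u\|_{L^p}\leq\rho$. By Proposition~\ref{prop:compact}, for small $\rho$ they are uniformly close to $\bar z$, and
\[
|I(t)-I(0)|\lesssim\int g^{-1/2}|u|\,dt\lesssim\|u\|_{L^p}.
\]
For $\varepsilon>0$, minimize among them the functional
\begin{equation}\label{eq:bolza}
J_p-\varepsilon I_1(z(T)).
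\end{equation}
Minimizers exist. Comparison with $\bar z$ gives $\lambda=\|u\|_{L^p}^{p-1}\lesssim\varepsilon$ for each of them. Here and below the constants do not depend on $\rho$ or $\varepsilon$. We take $\varepsilon$ so small that $\|u\|_{L^p}\ll\rho$. The natural boundary condition says that $P(T)-\varepsilon\,dI_1$ is a multiple of $dt$. Since $\Ham=0$,
\begin{equation}\label{eq:PT}
P(T)=\varepsilon\,dI_1+O(\varepsilon^k).
\end{equation}

We claim that, if $\rho$ is small, every minimizer of \eqref{eq:bolza} collides. Suppose that one does not. We have $|\beta^*-\beta(0)|\ll\rho$, so the initial point can be moved within $\mathcal D$ in the direction $\delta\beta=-\beta^*/|\beta^*|$. The first variation $-\langle P(0),\delta z\rangle$ is then nonnegative. As $P_5(0)=O(\varepsilon^k)$ by $\Ham=0$, this gives $P_3(0)\cdot\beta^*/|\beta^*|\geq-C\varepsilon^k$. By \eqref{eq:PT} and Lemma~\ref{lem:miss}(1), $P_3(T)=O(\varepsilon^k)$ and $P_1^*\geq\varepsilon/2$. Lemma~\ref{lem:miss}(2) now gives $|\beta^*|^{2-k}\lesssim1$. Since $|\beta^*|\leq2\rho$ and $k>2$, this is false for small $\rho$.

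Fix such $\rho$ and $\varepsilon$, and let $(a_0,b_0)$ be the endpoints of a minimizer of \eqref{eq:bolza}. Suppose that there are optimal transfers $z_l$ whose endpoints tend to $(a_0,b_0)$. By Propositions~\ref{prop:compact} and~\ref{prop:relax}, a subsequence converges to a minimizing generalized transfer $z$ from $a_0$ to $b_0$. This $z$ also minimizes \eqref{eq:bolza}, so it collides and satisfies \eqref{eq:PT}. The controls converge weakly and so do their norms, hence they converge in $L^p$. Then $\xi_l\to\xi$ in $L^k$, and $P_l(T)\to P(T)$ by \eqref{eq:EL}. Lemma~\ref{lem:miss} applied to $z_l$ gives $P_1^*\geq\varepsilon/2$, and then $\varepsilon^k|\beta_l^*|^{2-k}\lesssim\varepsilon$. But $\beta_l^*\to0$ because $z$ collides. This contradiction shows that there are no optimal transfers for data near $(a_0,b_0)$.

\medskip
\noindent\emph{Case $1<p\leq3/2$.} Let $a_0=\bar z(0)$. Increase the coordinate $E$ of the collision point of $\bar z$ by a small $\varepsilon>0$, and follow the free motion from there to a point $b_0\in M_T$. Then $b_0\neq\bar z(T)$.

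We first show that $V_p(a_0,b_0)=0$. Follow $\bar z$ up to its collision at $s=0$. Then apply \eqref{eq:feedback} with $\nu_1=0$ and with $\nu_0$ proportional to $s^{2-k}$ on $[\eta_1,\eta_2]$, zero elsewhere, and of integral $\varepsilon$. By \eqref{eq:cost} and \eqref{eq:passage}, the cost is
\[
O\bigg(\Big(\int_{\eta_1}^{\eta_2}s^{2-k}\,ds\Big)^{1-p}\bigg).
\]
Since $k\geq3$, we can let $\eta_1,\eta_2\to0$ so that this tends to $0$. The final point then tends to $b_0$. We remove the collision as in Proposition~\ref{prop:relax} and reconnect.

Suppose that there are optimal transfers $z_l$ whose endpoints tend to $(a_0,b_0)$. Their costs tend to $0$ by upper semicontinuity. We will show that $z_l(T)\to\bar z(T)$ along a subsequence, which is a contradiction. Since the energy is not bounded a priori, we use scaling. Multiplying lengths by $K\geq1$ and times by $K^{3/2}$ preserves the equation for $x$, with a rescaled $f$ whose derivatives are bounded uniformly in $K$. It divides $E$ by $K$ and multiplies the cost by $K^{3/2-2p}\leq1$. So Lemmas~\ref{lem:box} and~\ref{lem:miss} hold uniformly for the rescaled systems. Fix $r_0$ so small that the region $\{|E|\leq1,\ r\leq2r_0\}$ is covered by flow boxes in which $|I_1-E|<1/8$. We observe:

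\begin{quote}
$(*)$ Consider a sequence of collision-free solutions of the rescaled Euler--Lagrange equations in this region, with $r\geq r_1>0$ at both ends and costs tending to $0$. Then the variation of $I$ along them tends to $0$.
\end{quote}
Indeed, $\sigma'=1+O(|n|^4|u|)$ bounds their duration, and $I_2$, $I_4$ and $\beta$ vary by $O(\int|u|\,dt)$. So each lies in one flow box. If they stay away from $\Sigma$, the claim is clear. If they approach $\Sigma$, then $\beta\to0$, so $\sigma\leq-\sigma_1$ at the start and $\sigma\geq\sigma_1$ at the end for a fixed $\sigma_1>0$. Then Lemma~\ref{lem:miss}(3) applies.

Take $K_0$ large. Take a time $t_0$ before the collision of $\bar z$ such that $r<r_0/(2K_0)$ along $\bar z$ from $t_0$ until the collision. By continuous dependence, $z_l(t_0)\to\bar z(t_0)$. Along $z_l$ put
\[
K(t)=\max\Big(K_0,\ \max_{[t_0,t]}|E|\Big).
\]
Let $t_l>t_0$ be the first time at which $Kr=r_0$. It exists because $K_0r(T)>r_0$. Put $K_l=K(t_l)$, and let $\tau_l\geq t_0$ be the first time at which $K\geq K_l/2$.

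Rescale by $K_l$. Then $|E|\leq1$ on $[t_0,t_l]$, $r\leq2r_0$ on $[\tau_l,t_l]$, and $r(t_l)=r_0$. Also $r(t_0)\geq r_1$ for a fixed $r_1\in(0,r_0)$. Extend $[\tau_l,t_l]$ backwards, if necessary, until $r\geq r_1$, and apply $(*)$. For large $l$, the rescaled energy varies by less than $1/2$ on $[\tau_l,t_l]$. If $K_l>2K_0$, its modulus would go from $1/2$ to $1$ there. Hence $K_l\leq2K_0$ and $\tau_l=t_0$.

By $(*)$ again, a subsequence of $z_l(t_l)$ converges to a point of $\bar z$ with $t\geq t_0$ and, in the original units, $r\geq r_0/(2K_0)$. This point comes after the collision. Continuous dependence now gives $z_l(T)\to\bar z(T)$.
\end{proof}

\section{Application to variational integration}\label{sec:discrete}

Let $p=2$, so that $J_2$ is the action of the second-order Lagrangian $\frac12|\ddot q-F(t,q)|^2$. Put $h=T/N$ and $t_j=jh$. Given nodes $(q_j,v_j)$, $0\leq j\leq N$, with the first and last prescribed by $a$ and $b$, let $q_h$ be their piecewise cubic Hermite interpolant. The two-stage Lobatto discretization of \cite[Section 5.3.1]{FMS} gives the discrete action
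\[
\mathcal J_N=\sum_{j=0}^{N-1}L_{d,j},\qquad L_{d,j}=\frac h4\Big(|\ddot q_h(t_j^+)-F(t_j,q_j)|^2+|\ddot q_h(t_{j+1}^-)-F(t_{j+1},q_{j+1})|^2\Big).
\]
Its critical points are the solutions of the discrete Euler--Lagrange (DEL) equations. By \cite[Propositions 6 and 8, Section 4.6]{FMS}, the parallel Jacobi and Jacobi--Newton methods converge locally to any solution at which the Hessian of the discrete action is positive-definite.

\begin{theorem}\label{thm:discrete}
Let $(a,b)\notin Z$, with $Z$ as in Theorem~\ref{thm:main} for $p=2$, and let $\rho>0$ be small enough. Minimize $\mathcal J_N$ subject to $|q_j-c_i(t_j)|\geq\rho$ for all $i,j$.
\begin{enumerate}
\item For large $N$, minimizers exist, the constraints are inactive at them, and they solve the DEL equations.
\item The minimum tends to $V_2(a,b)$, and every sequence of minimizers with $N\to\infty$ has a subsequence converging in $C^1$ to an optimal transfer.
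\item For almost every $(a,b)$ and all large $N$, the Hessian is positive-definite at every minimizer. Hence both parallel methods converge locally to it.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\rho$ at most as large as in Theorem~\ref{thm:main}. Let $F_h$ be the piecewise linear interpolant of the values $F(t_j,q_j)$, which are bounded under the constraints. By convexity, $\frac12\int|\ddot q_h-F_h|^2\leq\mathcal J_N$. So sublevel sets are bounded in $H^2$, uniformly in $N$. An optimal transfer is smooth by \eqref{eq:EL}, and its nodal values are admissible, with $\mathcal J_N\to V_2(a,b)$. Hence minimizers exist and subconverge weakly in $H^2$, and in $C^1$, to a transfer of cost at most $\liminf\min\mathcal J_N\leq V_2(a,b)$. This transfer is optimal, so its distance to the bodies exceeds $\rho$. This proves (1) and (2).

In the variables $(q_j,hv_j)$, the mixed derivative of $L_{d,j}$ with respect to its two nodes is
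\[
\frac1{2h^3}\left[\begin{pmatrix}-72&36\\-36&16\end{pmatrix}\otimes\mathrm{Id}+O(h^2)\right],
\]
uniformly under the constraints. It is invertible for large $N$. The derivative of the DEL equations with respect to the nodes $2,\dots,N$ is then block triangular and invertible. By Sard's theorem, for almost every $(a,b)$ all solutions with inactive constraints are nondegenerate. It suffices to apply this to countably many $\rho$ and $N$, and (3) follows.
\end{proof}

Although the constraints are inactive, they are needed. A discrete trajectory can pass straight through a body at no cost.

\begin{proposition}\label{prop:ghost}
Consider one body at rest at the origin and any $T>0$. There is a nonempty open set of pairs $(a,b)$ for which the unconstrained discrete problems satisfy
\[
\limsup_{N\to\infty,\ N\text{ odd}}\ \inf\mathcal J_N<V_2(a,b).
\]
\end{proposition}

\begin{proof}
Shift the time interval to $[-\tau,\tau]$, with $\tau=T/2$. For odd $N$ the nodes are $\pm h/2,\pm3h/2,\dots,\pm\tau$. Given values $r_j\geq t_j/\tau$ at the positive nodes, let $r$ be the odd function with $r(\tau)=1$ whose second derivative is the odd piecewise linear interpolant of the values $-\mu/r_j^2$. It is concave on $[0,\tau]$, so $r(t_j)\geq t_j/\tau$. The map $(r_j)\mapsto(r(t_j))$ is continuous and bounded, and has a fixed point by Brouwer's theorem. For a unit vector $\omega$, the corresponding cubic spline $q_h=r\omega$ has $\mathcal J_N=0$.

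By concavity, at the positive nodes adjacent to any $t\in(0,\tau]$ the values of $r$ are at least $\frac13\min(r(t),1)$. Hence $|\ddot r|\leq9\mu/\min(r,1)^2$. It follows that $r$ and $\dot r(\tau)$ are bounded uniformly in $N$. Multiplying by $\dot r$ and integrating, we get $\dot r^2\lesssim1/r$ where $r$ increases, so $r\lesssim t^{2/3}$. Every limit as $N\to\infty$ is therefore a positive solution of $\ddot r=-\mu/r^2$ on $(0,\tau]$ with $r(0)=0$ and $r(\tau)=1$. This solution is unique by the maximum principle, since $-\mu/r^2$ is increasing. So $\dot r(\tau)$ converges to some $\alpha$.

Let $a_0=(-\omega,\alpha\omega)$ and $b_0=(\omega,\alpha\omega)$. Modifying $q_h$ on $\tau/2\leq|t|\leq\tau$, we obtain for nearby data
\[
\limsup_{N\text{ odd}}\ \inf\mathcal J_N\lesssim|a-a_0|^2+|b-b_0|^2 .
\]
On the other hand, the free generalized trajectory from $a_0$ is rectilinear. By \eqref{eq:reg}, near a collision it has constant $e$ and $x=-|x|e$, so it bounces back and never reaches $\omega$. By Proposition~\ref{prop:relax}, $V_2$ is bounded below by a positive constant near $(a_0,b_0)$.
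\end{proof}

\section{Conclusions and future work}

We have shown that, for $1<p<\infty$, the point mass model has optimal transfers for almost all boundary data exactly when $p\geq2$, and that time-optimal transfers exist for almost all reachable data. For the quadratic cost, the continuous minimizers therefore generically avoid the singularities, while the discrete action can favor paths through them. The clearance in Theorem~\ref{thm:main} depends on the data and may be smaller than the physical radius of a body.

We have not treated the cost $\int|u|\,dt$ with bounded thrust, where coasting and singular arcs prevent a direct use of Lemma~\ref{lem:switch}. It would also be interesting to know whether the exceptional targets form a null set for every departure state, and not only for almost every one.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
The hypersurface $\{e\cdot y=0\}$ contains $\Sigma$ and is transverse to $X_0$ near it. Let $\sigma$ be the time of the flow of $X_0$ from this hypersurface. Let $(I_1,I_2,I_3,I_4)=(E_0,e_0,\beta,t_0)$ be the values of $(E,e,y,t)$ at the crossing point. We express $e_0$ in a chart of the sphere and $\beta$ in an orthonormal frame of $e_0^\perp$. Integrating \eqref{eq:reg} with $u=0$ gives
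\[
E=E_0+O_2,\quad e=e_0+O_2,\quad y=\beta-\gamma\sigma e_0+O_3,\quad t=t_0+\sigma|\beta|^2+\tfrac13\gamma^2\sigma^3+O_5 .
\]
This proves (1). It also shows that $\beta$ and $\sigma$ are linear in $y$ up to $O_3$, and that $t_0-t$ is cubic in $y$ up to $O_5$, with coefficients depending only on $e$.

By \eqref{eq:reg}, the columns of $X$, acting as derivations, satisfy
\[
Xt=0,\qquad XE=y,\qquad Xe=O_3,\qquad Xy=O_4 .
\]
In particular they map $O_m$ to $O_{m+1}$. Applying them to the expressions above gives $XI_1=y+O_3$, $XI_2=O_3$, $X\beta=O_4$, $XI_4=O_6$ and $X\sigma=O_4$. This is (2).

For (3), fix an orbit with $\beta=0$ and restrict to $\sigma>0$. For constant $P_1,\dots,P_4$, the covector $\sum P_j\cdot dI_j$ is invariant under the free flow and annihilates $X_0$. So $\xi=\varphi/g$ solves $\ddot\xi=D_qF\,\xi$, and we obtain in this way the whole $2d$-dimensional space of solutions. Since $D_qF$ is symmetric, the Wronskian $\xi\cdot\dot\eta-\dot\xi\cdot\eta$ is constant, and it is a nondegenerate form on this space.

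Let $\mathcal S_\alpha$ be the subspace of solutions that are $O(\sigma^\alpha)$. As $\sigma^2\xi$ is smooth, its elements have $\dot\xi=O(\sigma^{\alpha-3})$. So the Wronskian vanishes on $\mathcal S_\alpha\times\mathcal S_{4-\alpha}$, and $\dim\mathcal S_\alpha+\dim\mathcal S_{4-\alpha}\leq2d$. By (2), the spaces $\mathcal S_{-1},\mathcal S_1,\mathcal S_2,\mathcal S_4$ have dimensions at least $2d$, $2d-1$, $d$, $1$. It follows that
\[
\mathcal S_0=\{P_1=0\},\quad\mathcal S_2=\{P_1=P_2=0\},\quad\mathcal S_3=\{P_1=P_2=P_3=0\},\quad\mathcal S_5=0 .
\]
Since $g\asymp\sigma^2$, this is (3).
\end{proof}

\begin{lemma}\label{lem:free}
For every $T>0$ there is a free generalized transfer on $[0,T]$ with exactly one collision.
\end{lemma}

\begin{proof}
Choose a body, and a unit vector $\omega$ such that at time $T/2$ the half-line from this body in the direction $\omega$ contains no other body. There are $\varepsilon,r_0>0$ such that $f$ is bounded on the set where $t\in[0,T]$, $|x/r-\omega|\leq\varepsilon$, and either $|t-T/2|\leq\varepsilon$ or $r\geq r_0$. Consider the orbit of $X_0$ through $(t,E,e,y)=(T/2,E_0,-\omega,0)$, with $E_0$ large. It leaves the body in the direction $\omega$.

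Let $t>T/2$, and suppose that so far the orbit has stayed in this set with $\dot r\geq\sqrt{E_0}$. From $\frac d{dt}(x\wedge v)=x\wedge f$, the non-radial part of $v$ is $O(t-T/2)$. Hence $x/r=\omega+O(E_0^{-1/2})$. Also $\dot E=v\cdot f=O(\dot r)$, so $\dot r^2=2E_0+2\mu/r+O(1+r)$. This gives $r=O(\sqrt{E_0})$, and then $\dot r>\sqrt{E_0}$. Moreover, $r$ reaches $r_0$ within time $r_0/\sqrt{E_0}<\varepsilon$. So these conditions persist up to $t=T$, and there is no further collision. The same argument applies backwards in time.
\end{proof}

\end{document}
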